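# MONOTROPIC PROGRAMMING: A SHORT PROOF OF THE DUALITY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar's duality theorem concerns the minimization of $\sum_j f_j(x_j)$ over a subspace of $R^n$, where each $f_j$ is closed, proper and convex. It asserts that this problem and its conjugate dual have the same optimal value whenever at least one of them is feasible. We derive the theorem from a one-dimensional convexity inequality, a short compactness argument and one separating hyperplane. Apart from separation, only the biconjugate theorem is quoted. No calculus of ε-subgradients, theory of polyhedra or descent algorithm is needed. The same estimate yields the known criteria for the existence of optimal solutions.

## 1. INTRODUCTION

A convex program and its dual may both be feasible and still have different optimal values. In linear programming this never happens, and the usual explanation lies in the polyhedral nature of the data. Monotropic programming shows that the explanation is incomplete. Its costs may be curved and may have infinite slopes, and its optimal values need not be attained, yet feasibility of either problem excludes a gap. Our purpose is to give a direct reason for this.

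Throughout the paper we are given a subspace $\mathcal C$ of $R^n$ and, for $j=1,\ldots,n$,

$$\text{a lower semicontinuous convex function } f_j:R\to(-\infty,+\infty],\quad f_j\not\equiv+\infty. \tag{1.1}$$

Such functions are called closed proper convex. The problem is

$$\text{minimize}\quad F(x)=\sum_{j=1}^n f_j(x_j)\quad\text{over all } x\in\mathcal C. \tag{P}$$

A point $x\in\mathcal C$ is *feasible* if $F(x)$ is finite, and an *optimal solution* is a feasible point attaining the infimum. These are exactly the assumptions of Rockafellar [14].

Duality for (P) began with Minty's work on networks [8] and was extended to arbitrary subspaces by Rockafellar [10], [12]; see also [15]. The first proofs were inductive. The proof in [14] adapts the ε-descent method of Bertsekas and Mitter [2]. It encloses the ε-subgradient set of $F$ in a product of intervals, applies a combinatorial separation theorem to that product, and converts the separating vector into a descent step by means of the formula for the support function of an ε-subgradient set.

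Bertsekas [1] extended this argument to blocks of variables, under the hypothesis that the sum of $\mathcal C^\perp$ and the product is closed. Boţ and Csetnek [4], who corrected a semicontinuity assumption in [1], replaced descent by the Hiriart-Urruty–Phelps formula for the ε-subgradients of a sum. Borwein, Burachik and Yao [3] carried that approach further. These results reach well beyond (P). Specialized to (P), however, each still needs two bodies of theory: a calculus of ε-subgradients, and the theory of polyhedra to verify the closedness hypothesis.

The proof below needs neither. Its idea is that a displacement from a feasible point to a point near $\mathcal C$ can be split, without cancellation in any coordinate, into a displacement within $\mathcal C$ and a short remainder. Separability lets us bound the cost of the remainder from below by its cost at the starting point. A single affine minorant of $F$ then controls every violation of the constraint, however far away it occurs. Any feasible starting point will do, and it need not be nearly optimal.

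The ingredients are known. Proposition 1 is the superadditivity of separable convex functions, used in integer programming by Murota, Saito and Weismantel [9] and by Hemmecke, Onn and Weismantel [6]. Proposition 2 is a special case of Hoffman's error bound [7], for which we give a direct proof; see [5, §6] for related bounds in terms of elementary vectors. Obtaining a dual vector from a Lipschitz lower bound is the standard stability argument, cf. [11]. The nearest work in spirit may be that of Tseng [16], who extended the theorem to separable convex constraints. As we recall it, his proof also applies Hoffman's bound to nearly feasible points, but we have not made a line-by-line comparison.

Our contribution is the combination of these ingredients in estimate (4.2). The whole proof of the duality theorem consists of Propositions 1 and 2 in §2, and Proposition 3 with the paragraph following it in §4. The theorem itself is stated in §3. In §5, which the main proof does not use, we recover the theorems of [14] on existence of solutions and on elementary directions of descent.

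## 2. BOXES AND THE SPLITTING OF A DISPLACEMENT

For $u\in R^n$, let $B(u)$ be the box with opposite corners $0$ and $u$:

$$B(u)=\{(\theta_1u_1,\ldots,\theta_nu_n)\mid 0\le\theta_j\le1\ \text{ for all } j\}.$$

Write $|\cdot|$ for the Euclidean norm and $d(u)$ for the distance from $u$ to $\mathcal C$. The function $d$ is continuous, convex and positively homogeneous, and it is unchanged when a vector of $\mathcal C$ is added to $u$.

**Proposition 1:** *If $F(x)$ is finite and $z\in B(u)$, then*

$$F(x+z)+F(x+u-z)\le F(x)+F(x+u). \tag{2.1}$$

**Proof:** We may suppose $F(x+u)$ finite. With $z_j=\theta_ju_j$, convexity gives

$$\begin{aligned}
f_j(x_j+z_j)&\le(1-\theta_j)f_j(x_j)+\theta_jf_j(x_j+u_j),\\
f_j(x_j+u_j-z_j)&\le\theta_jf_j(x_j)+(1-\theta_j)f_j(x_j+u_j).
\end{aligned}$$

Add these inequalities and sum over $j$. ∎

**Proposition 2:** *There is a constant $\kappa>0$, depending only on $\mathcal C$, such that for every $u\in R^n$ some $z\in\mathcal C\cap B(u)$ satisfies*

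$$|u-z|\le\kappa\,d(u). \tag{2.2}$$

**Proof:** Call $r$ *reduced* if $\mathcal C\cap B(r)=\{0\}$. If $B(r)$ contains a nonzero $z\in\mathcal C$, then $B(r')$ contains $z/2$ for all $r'$ near $r$. The reduced vectors therefore form a closed cone. This cone meets $\mathcal C$ only at $0$, because $r\in B(r)$. By compactness, $1/d$ is bounded by some $\kappa>0$ on the reduced unit vectors. Hence $|r|\le\kappa\,d(r)$ for every reduced $r$.

Given $u$, let $z$ be a point nearest to $u$ in the compact set $\mathcal C\cap B(u)$, which contains $0$. Then $u-z$ is reduced. Indeed, for a nonzero $z'\in\mathcal C\cap B(u-z)$, the point $z+z'$ would lie coordinatewise between $z$ and $u$, so it would belong to $\mathcal C\cap B(u)$ and be strictly nearer to $u$. Thus $|u-z|\le\kappa\,d(u-z)=\kappa\,d(u)$. ∎

## 3. CONJUGACY AND THE DUALITY THEOREMS

We take two facts from general convex analysis.

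(A) *Biconjugation* [13, Theorem 12.2]. If $f$ is closed proper convex, then so is its conjugate $g(v)=\sup_x\{x\cdot v-f(x)\}$, and $f$ is the conjugate of $g$.

(B) *Separation* [13, Theorem 11.3]. Two disjoint nonempty convex sets in a Euclidean space lie in opposite closed half-spaces of some hyperplane.

Let $g_j$ be the conjugate of $f_j$, and put $\mathcal D=\mathcal C^\perp$. The dual problem is

$$\text{maximize}\quad -G(v)=-\sum_{j=1}^n g_j(v_j)\quad\text{over all } v\in\mathcal D, \tag{D}$$

with feasibility and optimality understood as for (P). Taking suprema one coordinate at a time shows that $G$ is the conjugate of $F$. By (A), the pairs $(F,\mathcal C)$ and $(G,\mathcal D)$ satisfy the same assumptions and can be interchanged.

Define

$$\begin{aligned}
\Delta_j(x_j,v_j)&=f_j(x_j)+g_j(v_j)-x_jv_j,\\
\Delta(x,v)&=\sum_{j=1}^n\Delta_j(x_j,v_j)=F(x)+G(v)-x\cdot v.
\end{aligned}$$

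By the definition of $g_j$, each $\Delta_j$ is nonnegative and vanishes exactly when $v_j$ belongs to the subgradient set $\partial f_j(x_j)$. Fact (A) says that

$$\inf_{w\in R^n}\Delta(x,w)=0\quad\text{whenever } F(x) \text{ is finite}. \tag{3.1}$$

Associated with (P) and (D) is the equilibrium problem

$$\text{find } x\in\mathcal C,\ v\in\mathcal D\ \text{ with }\ v_j\in\partial f_j(x_j)\ \text{ for all } j. \tag{E}$$

The results to be proved are Theorems 3 and 2 of [14], respectively.

**Theorem 1:** *Under (1.1), if at least one of (P) and (D) is feasible, then* $\inf(P)=\sup(D)$. *The common value may be infinite.*

**Theorem 2:** *Under (1.1), the solutions of (E) are exactly the pairs formed by an optimal solution of (P) and an optimal solution of (D).*

For $x\in\mathcal C$ and $v\in\mathcal D$ we have $F(x)+G(v)=\Delta(x,v)\ge0$, so that

$$\inf(P)\ge\sup(D). \tag{3.2}$$

Moreover, such a pair solves (E) exactly when $F(x)+G(v)=0$. In that case both points are feasible, and they are optimal by (3.2). Conversely, if both are optimal, Theorem 1 gives $F(x)+G(v)=0$. Theorem 2 thus follows from Theorem 1, and it remains only to reverse (3.2).

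## 4. A LOWER ESTIMATE THAT CLOSES THE GAP

The vectors $w$ in (3.1) need not lie in $\mathcal D$. The next proposition produces from each of them a vector that does.

**Proposition 3:** *Let $x$ be feasible for (P), and let $w\in R^n$ have $G(w)$ finite. Then there is a $v\in\mathcal D$ with*

$$-G(v)\ge\inf(P)-\Delta(x,w). \tag{4.1}$$

**Proof:** Denote the right side by $\alpha$. If $\alpha=-\infty$, take $v=0$. Otherwise $\alpha$ is finite. For any $y\in R^n$, put $u=y-x$ and choose $z$ as in Proposition 2. Then $x+z\in\mathcal C$ and $d(u)=d(y)$. Proposition 1, the definition of the conjugate, and (2.2) give

$$\begin{aligned}
F(y)&\ge F(x+z)+F(x+u-z)-F(x)\\
&\ge\inf(P)+\big[(x+u-z)\cdot w-G(w)\big]-F(x)\\
&=\alpha+(u-z)\cdot w\\
&\ge\alpha-\kappa|w|\,d(y).
\end{aligned} \tag{4.2}$$

The nonempty convex sets $\{(y,t)\mid t\ge F(y)\}$ and $\{(y,t)\mid t<\alpha-\kappa|w|\,d(y)\}$ in $R^n\times R$ are therefore disjoint, and by (B) a hyperplane separates them. This hyperplane is not vertical, because the second set projects onto all of $R^n$. It is thus the graph of an affine function $y\mapsto v\cdot y+\beta$, with

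$$\alpha-\kappa|w|\,d(y)\le v\cdot y+\beta\le F(y)\quad\text{for all } y\in R^n.$$

The left inequality gives $v\cdot y+\beta\ge\alpha$ on the subspace $\mathcal C$, which forces $v\in\mathcal D$ and $\beta\ge\alpha$. The right inequality gives $-G(v)\ge\beta$. ∎

**Proof of Theorem 1:** If (P) has a feasible point $x$, then (4.1) and (3.1) yield $\sup(D)\ge\inf(P)$, and equality follows from (3.2). If instead (D) is feasible, apply the case just proved to $(G,\mathcal D)$. This gives $\inf_{\mathcal D}G=\sup_{\mathcal C}(-F)$, which is the desired equation multiplied by $-1$. ∎

The proof of both duality theorems is now complete.

The error term in (4.1) cannot be dropped. Take $n=1$ and $\mathcal C=\{0\}$, with $F(x)=-\sqrt x$ for $x\ge0$ and $F(x)=+\infty$ otherwise. Then $-G(v)=1/(4v)$ for $v<0$ and $-G(v)=-\infty$ otherwise, so (D) does not attain the common value $0$.

## 5. EXISTENCE OF SOLUTIONS AND ELEMENTARY DIRECTIONS

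The error term does vanish when $w$ is a subgradient of $F$ at $x$. Following [14], call (P) *regularly feasible* if some $x\in\mathcal C$ has $\partial f_j(x_j)\ne\emptyset$ for every $j$, and likewise for (D). This property implies feasibility. The next result is stated without proof as Theorem 4 of [14].

**Theorem 3:** *Under (1.1), each of (P) and (D) has an optimal solution exactly when it is feasible and the other is regularly feasible. Consequently, (E) has a solution exactly when both are regularly feasible.*

**Proof:** By symmetry and Theorem 2, it suffices to treat optimal solutions of (D). Suppose (D) is feasible and (P) is regularly feasible. Choose $x\in\mathcal C$ and $w$ with $w_j\in\partial f_j(x_j)$ for all $j$. Then $\Delta(x,w)=0$, and Proposition 3 gives $v\in\mathcal D$ with

$$-G(v)\ge\inf(P)\ge\sup(D)>-\infty.$$

This $v$ is optimal.

Conversely, let $v$ be optimal, so that in particular (D) is feasible. By Theorem 1, the convex set $X$ of feasible points of (P) is nonempty and $\inf_{x\in X}\Delta(x,v)=0$. For each coordinate that is not constant on $X$, choose two points of $X$ that differ in it. Let $\bar x\in X$ be the average of all the chosen points, or the sole point of $X$ if every coordinate is constant.

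If coordinate $j$ is not constant, then $\bar x_j$ is interior to the interval where $f_j$ is finite, and either one-sided derivative there is a subgradient. If it is constant, then $0\le\Delta_j(\bar x_j,v_j)\le\Delta(x,v)$ for all $x\in X$, so $v_j\in\partial f_j(\bar x_j)$. Thus (P) is regularly feasible. ∎

We turn finally to descent. The *support* of $z$ is $\{j\mid z_j\ne0\}$. A nonzero $z\in\mathcal C$ is *elementary* if its support is minimal under inclusion among the supports of nonzero vectors of $\mathcal C$. The following is the basic step in the classical decomposition into elementary vectors [12].

**Proposition 4:** *For every nonzero $u\in\mathcal C$ there is an elementary vector $z\in B(u)$ such that the support of $u-z$ is properly contained in that of $u$.*

**Proof:** Consider the nonzero $z\in\mathcal C$ such that $z_ju_j>0$ whenever $z_j\ne0$. The vector $u$ is one of them. Choose one with the fewest nonzero coordinates.

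Suppose it is not elementary, and let $z'\in\mathcal C$ be nonzero with support properly contained in that of $z$. After a change of sign if necessary, $z_jz'_j>0$ for some $j$. Let $t$ be the least ratio $z_j/z'_j$ over such $j$. Then $z-tz'$ is nonzero, satisfies the same sign condition and has smaller support, a contradiction.

So $z$ is elementary. Multiplying it by the least ratio $u_j/z_j$ over its support gives the required vector. ∎

Combined with Proposition 1, this yields descent by the averaging argument used for integer programs in [6]. No duality is involved.

**Theorem 4:** *Assume (1.1), and let $m=\dim\mathcal C$ and $\varepsilon\ge0$. If $x$ is feasible and $F(x)>\inf(P)+m\varepsilon$, then some elementary vector $z$ of $\mathcal C$ satisfies $F(x+z)<F(x)-\varepsilon$.*

**Proof:** Choose $u^0\in\mathcal C$ with $F(x+u^0)<F(x)-m\varepsilon$. Necessarily $u^0\neq0$. Repeated use of Proposition 4 gives $u^i=u^{i-1}-z^i$, with $z^i\in B(u^{i-1})$ elementary, until $u^k=0$. The vectors $u^0,\ldots,u^{k-1}$ of $\mathcal C$ have strictly decreasing nonempty supports, so they are linearly independent and $k\le m$.

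Applied successively for $i=1,\ldots,k$, inequality (2.1) shows that $F(x+z^i)$ and $F(x+u^i)$ are finite and that

$$F(x+z^i)-F(x)\le F(x+u^{i-1})-F(x+u^i).$$

The right sides sum to $F(x+u^0)-F(x)$, which is less than $-k\varepsilon$. Hence one of the left sides is less than $-\varepsilon$. ∎

For $\varepsilon>0$ this contains Theorem 6 of [14], since $m\le n$. For $\varepsilon=0$ it gives the nontrivial implication of Theorem 1 of [14], because the directional derivative of $F$ at $x$ along $z$ is at most $F(x+z)-F(x)$. Our arguments establish that these directions exist. For computing them, and for computing dual vectors, the algorithms of [14] and [15] keep their role.
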